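\documentclass{amsart}
\usepackage{amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{ex}[thm]{Example}

\newcommand{\sC}{\mathcal{C}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\LR}{\leq_{\mathrm{LR}}}
\newcommand{\SJT}{\leq_{\mathrm{SJT}}}
\newcommand{\sd}{\mathbin{\triangle}}

\title[PAC Learning and Almost Everywhere Domination]{PAC Learning, VC Dimension, and Almost Everywhere Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which oracles can PAC learn, under the uniform distribution, every effective concept class (in Calvert's sense) of finite VC dimension. For learners that announce their sample size, halt almost surely, and may output hypotheses outside the class, these oracles are exactly the almost everywhere dominating sets. A single class of VC dimension at most $2$ gives the lower bound. Sample size $O(1/\epsilon)$ takes exactly $\emptyset'$, and a $\Delta^0_2$ oracle comes within every computable order of that rate if and only if it is SJT-hard. The same construction characterizes the $K$-trivial sets and the strongly jump-traceable sets.
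\end{abstract}

\maketitle

\section{Introduction}

One way to measure the effective content of an existence theorem is to identify the oracles that compute the objects it promises. In Gold's model of learning, for instance, the oracles that can learn all computable functions are the high sets \cite{AB}. Here we make such a measurement for the theorem of Blumer, Ehrenfeucht, Haussler, and Warmuth \cite{BEHW} that a well-behaved class of finite VC dimension is PAC learnable.

Our setting is due to Calvert \cite{Calvert}. A \emph{weakly effective concept class} is a uniformly $\Pi^0_1$ sequence $(c_i:i\in\omega)$ of subsets of $2^\omega$. It is \emph{effective} if, for each $i$, the set of cylinders meeting $c_i$ is computable.

\begin{thm}[Calvert \cite{Calvert}]
Having finite VC dimension is $m$-complete $\Sigma^0_3$ within the set of indices for effective concept classes.
\end{thm}

Calvert defines learnability by the existence of an algorithm, and passes to VC dimension by way of \cite{BEHW}. The learner supplied by that theorem is only a function, however. We ask how close to an algorithm it can be made. We will see that a powerful oracle is needed even if the distribution is uniform, the sample is very large, and the hypothesis may lie outside the class.

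It is already known that finite VC dimension need not give a computable learner. On the instance space $\omega$, this was shown by Agarwal et al.\ \cite{Agarwal} for proper learners and by Sterkenburg \cite{Sterkenburg} for improper agnostic ones. Delle Rose et al.\ \cite{DelleRose} characterized the latter kind of learnability, and Brattka and Chirache \cite{BC} studied the associated Weihrauch degrees. Closest to our setting is the work of Ackerman et al.\ \cite{Ackerman} on computable metric spaces. Their concepts are decidable. They bound the complexity of empirical risk minimization by limit operators, and construct a class with no computable proper agnostic learner of computable sample size.

These lower bounds concern learners that must cope with many distributions. Under one computable distribution on $\omega$, every class can be learned improperly by memorizing the sample. On $2^\omega$, a c.e.\ class of clopen sets of finite VC dimension can be learned by searching for a consistent concept. Neither method is available for $\Pi^0_1$ concepts.

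\subsection{Learning with an Oracle}

We use Valiant's model \cite{Valiant} with a fixed distribution, as in \cite{BI}. Write $\lambda$ for the uniform measure on $2^\omega$ and on its finite powers. We identify sets with their characteristic functions, and write $c(\vec x)$ for the vector of labels that $c$ gives to a tuple $\vec x$.

\begin{dfn}\label{learner}
A \emph{$Z$-learner for $\sC$ under $\mu$} consists of a $Z$-computable \emph{sample size} $m(n)\geq1$ and a machine with oracle $Z$. The machine receives $n\geq 1$, a vector of labels, and access to the bits of a tuple $\vec x\in(2^\omega)^{m(n)}$. For all $n$ and all $c\in\sC$, if $\vec x$ is drawn from $\mu^{m(n)}$ and labeled by $c$, we require the following.
\begin{enumerate}
\item With probability $1$, the machine halts and outputs an index for a $\Pi^0_1$ class $h$.
\item With probability at least $3/4$, we have $\mu(h\sd c)\leq 1/n$.
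\end{enumerate}
The learner is \emph{proper} if its outputs on such samples name members of $\sC$.
\end{dfn}

Learners, and the constants in bounds on their sample size, may depend on $\sC$, $\mu$, and $Z$. Under $\lambda$, an extra example can serve as a source of random bits, so our lower bounds apply to randomized learners too.

\subsection{Randomness and Traceability}

A set $Z$ is \emph{almost everywhere dominating} \cite{DS} if, for almost every $X$, each $X$-computable function is dominated by a $Z$-computable one. Such sets are superhigh \cite{Simpson}, but can be c.e.\ and incomplete \cite{CGM}. Our main result is the following.

\begin{thm}\label{main}
There is an effective concept class $\sC^*$ of clopen sets, of VC dimension at most $2$, such that the following are equivalent for every $Z$.
\begin{enumerate}
\item $\sC^*$ has a $Z$-learner under $\lambda$.
\item For each computable probability measure $\mu$, every weakly effective concept class of finite VC dimension has a $Z$-learner under $\mu$ with sample size $O(n\log n)$.
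\item $Z$ is almost everywhere dominating.
\end{enumerate}
\end{thm}

Smaller samples correspond to other highness properties. An \emph{order} is a computable, nondecreasing, unbounded function $q:\omega\to\omega\setminus\{0\}$. A \emph{$Z$-trace} for a partial function $\psi$ is a uniformly $Z$-c.e.\ sequence of finite sets $T_j$ with $\psi(j)\in T_j$ whenever $\psi(j)$ is defined. We write $A\SJT Z$ if, for every order $q$, every partial $A$-computable function has a $Z$-trace with $|T_j|\leq q(j)$. The set $A$ is \emph{strongly jump-traceable} if $A\SJT\emptyset$, and $Z$ is \emph{SJT-hard} if $\emptyset'\SJT Z$. There are incomplete c.e.\ SJT-hard sets; see \cite{DGhard}.

\begin{thm}\label{rates}
Let $Z$ be an oracle.
\begin{enumerate}
\item $\sC^*$ has a $Z$-learner under $\lambda$ with sample size $O(n)$ if and only if $\emptyset'\leq_T Z$.
\item Suppose $Z\leq_T\emptyset'$. Then $\sC^*$ has, for every order $q$, a $Z$-learner under $\lambda$ with sample size $O(nq(n))$ if and only if $Z$ is SJT-hard.
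\item Every effective concept class of finite VC dimension has a proper $Z$-learner under $\lambda$ if and only if $\emptyset'\leq_T Z$.
\end{enumerate}
The oracles described in (1) and (2) attain the same rates for every weakly effective class of finite VC dimension, under each computable probability measure.
\end{thm}

We may also give the oracle to the class. Call a nonempty class of clopen sets \emph{$A$-enumerable} if its set of canonical codes is $A$-c.e. Recall that $A$ is \emph{$K$-trivial} if $K(A\upharpoonright n)\leq K(n)+O(1)$, where $K$ is prefix-free complexity.

\begin{thm}\label{low}
Every $A$-enumerable class of finite VC dimension has a computable learner under $\lambda$
\begin{enumerate}
\item with some sample size if and only if $A$ is $K$-trivial;
\item with sample size $O(nq(n))$, for each order $q$, if and only if $A$ is strongly jump-traceable;
\item with sample size $O(n)$ if and only if $A$ is computable.
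\end{enumerate}
\end{thm}

These three conditions on $A$ are distinct, even for c.e.\ sets \cite{CDG,FNS}.

``Random'' will mean Martin-L\"of random; see \cite{DH} for background. We write $A\LR Z$ if every $Z$-random sequence is $A$-random. We will use these known results.

\begin{thm}\label{random}
Let $A$ and $Z$ be sets.
\begin{enumerate}
\item $A\LR Z$ if and only if $K^Z\leq K^A+O(1)$ \cite{KMS}.
\item $Z$ is almost everywhere dominating if and only if $\emptyset'\LR Z$ \cite{KH,KMS}.
\item $A$ is $K$-trivial if and only if $A\LR\emptyset$ \cite{Nies}.
\item A $\Pi^0_1(Z)$ class of positive uniform measure contains a tail of every $Z$-random sequence \cite{Kucera}.
\end{enumerate}
\end{thm}

\subsection{The Vapnik-Chervonenkis Dimension}

A class \emph{shatters} a finite set $S$ if it cuts out every subset of $S$ by intersection. Its VC dimension is the supremum of the sizes of the sets it shatters \cite{VC}. We need four facts.

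\begin{thm}\label{vc}
Let $\sH$ be a countable class of Borel sets of VC dimension at most $d$, where $d\geq1$, and let $\mu$ be a probability measure.
\begin{enumerate}
\item \textup{(Sauer \cite{Sauer})} From $r$ points, $\sH$ cuts out at most $(r+1)^d$ subsets, and at most $(3r/d)^d$ if $r\geq d$.
\item \textup{(Haussler \cite{Haussler})} For $0<\eta\leq1$, a subfamily whose distinct members satisfy $\mu(g\sd g')>\eta$ has size at most $3(d+1)(6/\eta)^d$.
\item \textup{(\cite{BEHW})} Given $m\geq2$ random examples labeled by $c\in\sH$, with probability at least $7/8$ every consistent $h\in\sH$ has $\mu(h\sd c)=O(d\log m/m)$.
\item \textup{(Hanneke \cite{Hanneke})} There is a finite list of subsequences of $(1,\dots,m)$, computable from $m$ alone, with the following property. Fix a Borel rule choosing a consistent member of $\sH$ for each sample that has one. Given $m$ random examples labeled by $c\in\sH$, apply the rule to the listed subsamples, and let $h$ be the majority vote of the results. With probability at least $7/8$ we have $\mu(h\sd c)=O(d/m)$.
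\end{enumerate}
The constants in (3) and (4) are absolute.
\end{thm}

\section{Concept Classes and Their Approximations}

We first relate Calvert's classes to enumerable classes of clopen sets. This will let us prove Theorems \ref{main}--\ref{low} together. Throughout, $\mu$ is a computable probability measure on $2^\omega$.

\begin{dfn}
A class $\sC=(c_i:i\in\omega)$ is \emph{$A$-approximable under $\mu$} if there is $d\geq1$ such that, uniformly in a rational $\gamma>0$, the oracle $A$ computes a sequence $(g_i)$ of clopen sets of VC dimension at most $d$ and enumerates an open set $E$, with $\mu(E)\leq\gamma$ and $g_i\sd c_i\subseteq E$ for all $i$.
\end{dfn}

An $A$-enumerable class of finite VC dimension is $A$-approximable, with $E=\emptyset$.

\begin{prop}\label{approx}
A weakly effective class of finite VC dimension is $\emptyset'$-approximable under $\mu$.
\end{prop}

\begin{proof}
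The reals $\mu(c_i)$ are uniformly $\emptyset'$-computable. So $\emptyset'$ can find clopen sets $u_i\supseteq c_i$ with $\mu(u_i\setminus c_i)\leq2^{-i-1}\gamma$, and can enumerate the open set $E=\bigcup_i(u_i\setminus c_i)$. The $u_i$ may have infinite VC dimension, so we adjust them inside $E$.

Call a binary string $p$ of length $k$ \emph{realized} if $p=(c_0(x),\dots,c_{k-1}(x))$ for some $x$. This holds just when some cylinder misses each $c_i$ with $p_i=0$ and meets the intersection of the $c_i$ with $p_i=1$. By compactness, the realized strings form a $\emptyset'$-c.e.\ set.

Choose $g_0,g_1,\dots$ in turn, searching for a clopen $g_k$ such that $g_k\sd u_k\subseteq E$ and every string $(g_0(x),\dots,g_k(x))$ is realized. Both conditions are $\emptyset'$-c.e. To see that the search ends, put
\[
g_k(x)=\begin{cases}
u_k(x)&\text{if $(g_0(x),\dots,g_{k-1}(x),u_k(x))$ is realized,}\\
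1-u_k(x)&\text{otherwise.}
\end{cases}
\]
This defines a clopen set. The first case applies whenever $x\notin E$, since then $x$ itself realizes the string. Also, every realized string has a realized one-bit extension. So both conditions hold.

Finally, if $g_0,\dots,g_k$ shatter a set, replace each of its points by one realizing the same string. The resulting set has the same size and is shattered by $c_0,\dots,c_k$.
\end{proof}

For any $A$, fix a universal Martin-L\"of test $(V_k)$ relative to $A$, so that $\lambda(V_k)\leq2^{-k}$. Write $V_k$ as an increasing union of uniformly $A$-computable clopen sets $V_{k,t}$, with $V_{k,0}=\emptyset$. Let $J^A(\langle a,j\rangle)=\Phi_a^A(j)$ be the universal partial $A$-computable function.

\begin{ex}\label{GA}
Let $R_e$ be the cylinder $[0^e1]$. For $v\in\{0,1\}$, put
\[b^v_{e,s}=\{x\in R_e:x(e+1+s)=v\}.\]
The class $\sG^A$ contains, for each $e=\langle i,j\rangle$,
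\begin{enumerate}
\item the sets $R_e\cap V_{k,t}$ for all $t$, if $J^A(i)$ is defined and equals $k$;
\item the sets $b^0_{e,s}$ and $b^1_{e,s}$, if $J^A(j)$ is defined and equals $s$.
\end{enumerate}
This class is $A$-enumerable and contains $\emptyset$. The sets of each kind form a \emph{laminar} family: any two are nested or disjoint. From $r\geq3$ points, a laminar family cuts out at most one subset of size $r-1$. Hence $\sG^A$ has VC dimension at most $2$.
\end{ex}

\begin{ex}\label{Cstar}
The class $\sC^*=\sG^{\emptyset'}$ is effective. Indeed, there is a computable relation $\Theta$ such that $g\in\sC^*$ if and only if $\exists s\,\forall t\,\Theta(g,s,t)$. For $i=\langle g,s\rangle$, let $c_i=g$ if $\forall t\,\Theta(g,s,t)$, and $c_i=\emptyset$ otherwise. These sets are uniformly $\Pi^0_1$, and each is clopen.
\end{ex}

Calvert's definition does not ask that the concepts be \emph{uniformly} computable, but we can arrange this at the cost of one dimension. If $t$ is least such that $\Theta(g,s,t)$ fails, and $g$ is determined by the first $l$ bits, take instead
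\[c_i=\{\sigma(0^i1)^\omega:|\sigma|=t+l,\ [\sigma]\subseteq g\}.\]
Whether $[\tau]$ meets $c_i$ can now be decided by examining $\Theta(g,s,t)$ for $t\leq|\tau|$. The new finite sets are pairwise disjoint, so the enlarged class is a union of three laminar families and has VC dimension at most $3$. It contains $\sC^*$, so it inherits our lower bounds for $\sC^*$.

The test $(V_k)$ enters through the following lemma, which is essentially in \cite{KH}.

\begin{lem}\label{dense}
If $A\not\LR Z$ and $Q$ is a $\Pi^0_1(Z)$ class with $\lambda(Q)>0$, then $\lambda(Q\cap V_k)>0$ for every $k$.
\end{lem}

\begin{proof}
Some sequence is $Z$-random but not $A$-random. The same is true of its tails, and one such tail $x$ lies in $Q$ by Theorem \ref{random}(4). Choose $\sigma$ with $x\in[\sigma]\subseteq V_k$. The $\Pi^0_1(Z)$ class $Q\cap[\sigma]$ has a $Z$-random member, so it is not null.
\end{proof}

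\section{Bounding the Degree of a Learner}

We can now put the question in a form covering both kinds of class.

\begin{prob}
Which oracles $Z$ learn every $A$-approximable class, and from how many examples?
\end{prob}

This section gives sufficient conditions. The next shows that they are necessary in the cases stated in the introduction.

\begin{thm}\label{upper}
Let $\sC$ be $A$-approximable under $\mu$. Then $\sC$ has a $Z$-learner under $\mu$ with sample size
\begin{enumerate}
\item $O(n\log n)$, if $A\LR Z$;
\item $O(nq(n))$, for any given order $q$, if $Z\leq_TA$ and $A\SJT Z$;
\item $O(n)$, if $A\leq_TZ$.
\end{enumerate}
These learners output clopen sets and halt on every sample labeled by a member of $\sC$.
\end{thm}

The learner will search an enumerated list of hypotheses for one that fits the sample. It cannot tell when the list is complete, so it also needs a small open set of samples on which to abandon the search. We first build both objects with oracle $A$. Fix $\sC$ and $d$ as in the definition of approximability, and put $\tau=6d+4$ and $N(m)=3(d+1)(24m^2)^d$.

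\begin{lem}\label{net}
Uniformly in $m\geq2$, the oracle $A$ enumerates a family $\sF_m$ of clopen sets and an open set $W_m\subseteq(2^\omega)^m$ such that:
\begin{enumerate}
\item $|\sF_m|\leq N(m)$, and $\sF_m$ has VC dimension at most $d$;
\item $\mu^m(W_m)\leq2m^{-3}$;
\item if $\vec x\notin W_m$ and $c\in\sC$, then for some $g\in\sF_m$ the vectors $g(\vec x)$ and $c(\vec x)$ differ in fewer than $\tau$ places.
\end{enumerate}
\end{lem}

\begin{proof}
Take $(g_i)$ and $E$ for $\gamma=m^{-4}$, and let $\eta=1/(2m^2)$. Consider the $g_i$ in turn. Wait until either $\mu(g_i\sd g)<\eta$ is verified for some $g$ already in $\sF_m$, or $\mu(g_i\sd g)>\eta/2$ is verified for all such $g$. In the second case add $g_i$ to $\sF_m$. Theorem \ref{vc}(2) gives (1).

Let $W$ be the set of $\vec x$ such that some $f=g_i\sd g_{i'}$ with $\mu(f)<\eta$ contains at least $\tau$ entries of $\vec x$. Let $W_m$ consist of $W$ and the tuples having an entry in $E$. Then (3) holds.

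We bound $\mu^m(W)$ by symmetrization, as in \cite{VC}. Extend $\vec x$ by independent examples to length $m^2$. If $f$ is the first witness that $\vec x\in W$, the new examples all avoid $f$ with probability at least $1-m^2\eta=1/2$. So with probability at least $\mu^m(W)/2$, some $g_i\sd g_{i'}$ cuts out a set of at least $\tau$ positions, all among the first $m$.

On a fixed tuple of length $m^2$, these symmetric differences cut out at most $(m^2+1)^{2d}\leq m^{6d}$ sets of positions. A random permutation moves a given set of size at least $\tau$ into the first $m$ positions with probability at most $m^{-\tau}$. Since product measure is invariant under permutations, $\mu^m(W)\leq2m^{6d-\tau}\leq m^{-3}$. Adding $m\mu(E)$ gives (2).
\end{proof}

To pass from $A$ to $Z$ we use a covering lemma of Kjos-Hanssen, Miller, and Solomon \cite{KMS}, in the following form.

\begin{lem}\label{cover}
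Suppose $A\LR Z$. Let $w(i)\geq0$ be uniformly computable reals, and let $I$ be $A$-c.e.\ with $\sum_{i\in I}w(i)<\infty$. Then some $Z$-c.e.\ set $I'\supseteq I$ has $\sum_{i\in I'}w(i)<\infty$.
\end{lem}

\begin{proof}
By the coding theorem relative to $A$ and Theorem \ref{random}(1), there is an integer $a$ with $w(i)<a2^{-K^Z(i)}$ for all $i\in I$. Let $I'$ be the set of all $i$ satisfying this inequality.
\end{proof}

\begin{prop}\label{machine}
Suppose $A\LR Z$, and that $Z$ uniformly enumerates families $\sH_m\supseteq\sF_m$ of clopen sets, of VC dimension at most $D(m)$, where $D(m)\geq1$. Then there is a machine with oracle $Z$ which outputs a clopen set $h$ on every sample of size $m\geq2$ labeled by any $c\in\sC$. For all large $m$, with probability at least $3/4$ we have $\mu(h\sd c)=O(D(m)/m)$, uniformly in $c$.
\end{prop}

\begin{proof}
Using $A$, enumerate each $W_m$ as a disjoint union of boxes, that is, of products of cylinders. Give the pair $(m,B)$, for any box $B\subseteq(2^\omega)^m$, the weight $m\mu^m(B)$. The enumerated pairs have total weight at most $\sum_m2m^{-2}$. By Lemma \ref{cover}, $Z$ uniformly enumerates open sets $W'_m\supseteq W_m$ with $\mu^m(W'_m)=O(1/m)$.

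Let $\sH^+_m$ consist of the sets $g\sd u$, where $g\in\sH_m$ and $u$ is a union of at most $\tau$ cylinders. The cylinders are laminar, so they cut out at most $2r-1$ nonempty subsets of $r$ points. If $\sH_m^+$ shatters $r\geq D=D(m)$ points, it follows that $2^r\leq(3r/D)^D(2r)^\tau$. Hence $\sH^+_m$ has VC dimension $O(D(m))$.

If $\vec x\notin W_m$ and $c\in\sC$, then some member of $\sH_m^+$ agrees with $c$ on $\vec x$. To obtain it, take $g$ from Lemma \ref{net}(3), and correct it on small cylinders around the mislabeled points.

The machine runs two processes in parallel. The first finds, for each subsample listed in Theorem \ref{vc}(4), the first consistent member of $\sH^+_m$, and outputs the majority vote. The second waits to see $\vec x\in W'_m$, and then outputs $\emptyset$. On a sample labeled by $c\in\sC$, one of them halts.

For the error bound, fix $c$. Extend the search to a rule for the class $\sH_m^+\cup\{c\}$ by returning $c$ when the search fails. Adding $c$ raises the VC dimension by at most one, so Theorem \ref{vc}(4) applies to this rule with dimension $O(D(m))$. Outside $W'_m$, the machine outputs exactly the majority vote for this rule. Finally, $\mu^m(W'_m)\leq1/8$ for large $m$.
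\end{proof}

For part (2) of Theorem \ref{upper}, we need the VC dimension of $\sH_m$ to grow arbitrarily slowly. The next proof is an instance of the box-promotion method of \cite{CDG,DDG}.

\begin{lem}\label{chains}
Suppose $Z\leq_TA$ and $A\SJT Z$. Let $F_m$ be uniformly $A$-c.e.\ sets with $|F_m|\leq M(m)$, where $M\geq1$ is computable. Let $P$ be a decidable property of finite sets which holds of each $F_m$, and let $q$ be an order. Then there are uniformly $Z$-c.e.\ sets $H_m\supseteq F_m$ such that $H_m$ is a union of at most $q(m)$ finite sets with property $P$.
\end{lem}

\begin{proof}
Consider a partial $A$-computable function of pairs $(m,a)$, where $a$ ranges over a nonempty finite set computed from $m$. Listing the pairs by increasing $m$ shows that it has a $Z$-trace of size at most $q(m)$ at $(m,a)$. We use this twice.

Call the nonempty initial segments of a fixed repetition-free $A$-enumeration of $F_m$ the \emph{true} sequences. First trace the function giving the true sequence of length $l\leq M(m)$. Thus $Z$ enumerates, uniformly in $m$ and without repetition, a list $\sigma_0,\sigma_1,\dots$ of at most $M(m)q(m)$ sequences which includes the true ones.

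For $\alpha\subseteq\{0,\dots,M(m)q(m)-1\}$, let $\theta(m,\alpha)$ be the index of the shortest true sequence whose index lies in $\alpha$, if there is one. Since $Z\leq_TA$, the function $\theta$ is partial $A$-computable. Trace it by sets $T_{m,\alpha}$ of size at most $q(m)$.

Call $\sigma_a$ \emph{certified} if, for every $\alpha\ni a$, some $a'\in\alpha\cap T_{m,\alpha}$ has $\sigma_{a'}\preceq\sigma_a$. This is a $Z$-c.e.\ condition, and every true sequence satisfies it. If $\alpha$ indexes pairwise incomparable certified sequences, then necessarily $a'=a$ for each $a\in\alpha$. So $\alpha\subseteq T_{m,\alpha}$, and $|\alpha|\leq q(m)$.

Let $H_m$ be the union of the ranges of those certified sequences whose range has property $P$. It contains $F_m$. The maximal such sequences give the same union, and there are at most $q(m)$ of them.
\end{proof}

For computable $Z$, the following lemma is a theorem of Downey and Greenberg \cite{DGII}. We include a proof because our hypothesis involves only computable orders, rather than $Z$-computable ones.

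\begin{lem}\label{sjtlr}
If $Z\leq_TA$ and $A\SJT Z$, then $A\LR Z$.
\end{lem}

\begin{proof}
Using $A$, enumerate $V_5$ as a disjoint union of cylinders. For dyadic $\xi\geq0$, let $V[\xi]$ be the clopen set obtained by taking these cylinders in order, each from left to right, until measure $\xi$ is reached. It is undefined if this does not happen at a finite stage. For $k\geq5$, let $F_k$ consist of the defined sets $V[a2^{-k}]$ with $a\in\omega$. This is a chain under inclusion, of size at most $2^k$. Lemma \ref{chains} gives uniformly $Z$-c.e.\ families $H_k\supseteq F_k$, each a union of at most $k$ finite chains.

Define uniformly $\Sigma^0_1(Z)$ sets by $O_4=\emptyset$ and
\[O_k=O_{k-1}\cup\bigcup\{g\in H_k:\lambda(g\setminus O_{k-1})<2^{1-k}\}.\]
Each chain adds measure less than $2^{1-k}$, so $O=\bigcup_kO_k$ has measure at most $\sum_{k\geq5}k2^{1-k}=3/4$. Members of $F_5$ have measure at most $2^{-5}$. For $k>5$, each member of $F_k$ exceeds some member of $F_{k-1}$ by measure at most $2^{-k}$. By induction, $O_k$ contains every member of $F_k$, and so $V_5\subseteq O$. Now apply Lemma \ref{dense} to the complement of $O$.
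\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
In all three cases $A\LR Z$, so we may use Proposition \ref{machine}. It suffices to treat large $n$.

For (1), give each pair $(m,g)$ the weight $1/(m^2N(m))$. The pairs with $g\in\sF_m$ have finite total weight. Lemma \ref{cover} gives $\sH_m\supseteq\sF_m$ of size $O(m^2N(m))$, so $D(m)=O(\log m)$. A large constant times $n\log n$ examples then give error at most $1/n$.

For (2), we may assume $q(n)\leq n$ for $n\geq1$. Apply Lemma \ref{chains} to $\sF_m$, with the order $q'(m)=q(\lfloor m^{1/3}\rfloor)$ and the decidable property of having VC dimension at most $d$. If the resulting $\sH_m$ shatters $r$ points, then $2^r\leq q'(m)(r+1)^d$. So $D(m)=O(q'(m))$. Take $m=\kappa nq(n)$ for a large integer $\kappa$. For $n\geq\kappa$ we have $m\leq n^3$, so $q'(m)\leq q(n)$ and the error is at most $1/n$.

For (3), take $\sH_m=\sF_m$ and $D(m)=d$.
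\end{proof}

\section{Sharpness of the Bounds}

We now show that one class, $\sG^A$, already requires the oracles used above.

\begin{thm}\label{lower}
Suppose $\sG^A$ has a $Z$-learner under $\lambda$. Then either $A\LR Z$, or some total $Z$-computable function bounds $J^A$ on its domain. In the second case $\emptyset'\leq_TZ$.
\end{thm}

The two kinds of concept in $\sG^A$ make opposing demands. To tell $b^0_{e,s}$ from $b^1_{e,s}$, the learner must keep reading its examples for a long time while the labels look like noise. But it must also halt on samples labeled by the tiny sets $R_e\cap V_{k,t}$. Unless $A\LR Z$, this forces it to halt on most noise as well, and its running time on noise then bounds $s$. The following lemma is the source of this extra halting.

\begin{lem}\label{spread}
Suppose $A\not\LR Z$. Let $R$ be a cylinder, let $B\subseteq(2^\omega)^{m-1}$ be Borel, and let $U\subseteq(2^\omega)^m$ be $\Sigma^0_1(Z)$. If $U$ contains almost all of $(R\cap V_k)\times B$, then it contains almost all of $R\times B$.
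\end{lem}

\begin{proof}
Let $P$ be the complement of $U$, and suppose $P\cap(R\times B)$ is not null. By the Lebesgue density theorem, it has relative measure greater than $3/4$ in some $C_1\times C_2$, where $C_1\subseteq R$ is a cylinder and $C_2$ is a box. In particular, $B$ has relative measure greater than $3/4$ in $C_2$. Writing $P_x$ for the section of $P$ at $x$, put
\[Q=\{x\in C_1:\lambda(P_x\cap C_2)\geq\lambda(C_2)/2\}.\]
This is a $\Pi^0_1(Z)$ class, whatever the complexity of $B$. It has positive measure, since otherwise $P$ would have relative measure at most $1/2$ in $C_1\times C_2$. By Lemma \ref{dense}, $\lambda(Q\cap V_k)>0$. Each $x\in Q$ satisfies $\lambda(P_x\cap B)\geq\lambda(C_2)/4$. By Fubini's theorem, $P$ meets $(R\cap V_k)\times B$ in positive measure, a contradiction.
\end{proof}

Fix a $Z$-learner for $\sG^A$ under $\lambda$. Put $n_e=2^{e+5}$ and $m_e=m(n_e)$, so that $\lambda(R_e)=16/n_e$. As usual, a computation of $t$ steps reads only bits in positions below $t$.

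Call a vector $\vec y$ of labels \emph{admissible} for $\vec x\in(2^\omega)^{m_e}$ if $y_l=1$ implies $x_l\in R_e$. Let $Y_{e,t}$ be the set of $\vec x$ such that the learner halts within $t$ steps on $(n_e,\vec x,\vec y)$ for every admissible $\vec y$. These sets are clopen and increase with $t$, and $Z$ computes their codes.

\begin{lem}\label{slow}
Let $e=\langle i,j\rangle$. If $J^A(j)=s$ and $\lambda(Y_{e,t})>1/2$, then $s<t$.
\end{lem}

\begin{proof}
Suppose $s\geq t$. Let $\pi$ flip bit $e+1+s$ in every entry of a tuple. It preserves measure, and $b^1_{e,s}(\pi\vec x)=b^0_{e,s}(\vec x)$. For $\vec x\in Y_{e,t}$, the learner halts on $(n_e,\vec x,b^0_{e,s}(\vec x))$ without reading a flipped bit. So it gives the same output on $(n_e,\pi\vec x,b^1_{e,s}(\pi\vec x))$. The two targets differ on a set of measure $16/n_e$, so this output has error greater than $1/n_e$ for one of them. The two failure probabilities therefore sum to more than $1/2$. But each is at most $1/4$.
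\end{proof}

\begin{lem}\label{fast}
Let $e=\langle i,j\rangle$. If $A\not\LR Z$ and $J^A(i)=k>m_e$, then $\lambda(Y_{e,t})>1/2$ for some $t$.
\end{lem}

\begin{proof}
Fix $\vec y\in\{0,1\}^{m_e}$, and let $U$ be the $\Sigma^0_1(Z)$ set of $\vec x$ such that the learner halts on $(n_e,\vec x,\vec y)$. Put
\[
B_l=\begin{cases}R_e\cap V_k&\text{if }y_l=1,\\ 2^\omega\setminus V_k&\text{if }y_l=0.\end{cases}
\]
Each $\vec x\in\prod_lB_l$ receives the labels $\vec y$ from $R_e\cap V_{k,t}$ for all large $t$. There are countably many such concepts, so by Definition \ref{learner}(1), $U$ contains almost all of $\prod_lB_l$. Apply Lemma \ref{spread} to each coordinate with $y_l=1$ in turn. We find that $U$ contains almost all of the product obtained by replacing each factor $R_e\cap V_k$ with $R_e$.

Now let $\vec y$ vary. For almost every $\vec x\in(2^\omega\setminus V_k)^{m_e}$, the learner halts with every admissible $\vec y$. Hence $\lambda(\bigcup_tY_{e,t})\geq1-m_e2^{-k}\geq3/4$.
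\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Assume $A\not\LR Z$. If for some $j$ the function $i\mapsto m_{\langle i,j\rangle}$ bounds $J^A$ on its domain, we have the required function. Otherwise, Lemma \ref{fast} shows that for every $j$ there are $i$ and $t$ with $\lambda(Y_{\langle i,j\rangle,t})>1/2$. Using $Z$, search for such a pair and put $f(j)=t$. Then $f$ is total, and it bounds $J^A$ by Lemma \ref{slow}.

A bound on $J^A$ gives a bound on the stage at which each element enters $\emptyset'$, and so computes $\emptyset'$.
\end{proof}

Next we extract a trace from a learner with small samples. The counting of label vectors follows the idea of the lower bound in \cite{BI}.

\begin{prop}\label{trace}
If $\sG^A$ has a $Z$-learner under $\lambda$ with sample size $m$, then $J^A$ has a $Z$-trace with $|T_j|\leq2^{3+64m(n_e)/n_e}$, where $e=\langle0,j\rangle$.
\end{prop}

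\begin{proof}
Write $\rho=\lambda(R_e)$ and $b_s=b^1_{e,s}$. An index for a $\Pi^0_1$ class $h$ gives clopen sets $h_u$ decreasing to $h$. To \emph{decode} the index, wait for the first $u$ such that $w=h_u\cap R_e$ has measure less than $5\rho/8$, and then search for $s$ with $\lambda(w\sd b_s)<\rho/4$. There is at most one such $s$, since $\lambda(b_s\sd b_{s'})=\rho/2$ for $s\neq s'$.

If $\lambda(h\sd b_s)\leq1/n_e=\rho/16$, then $u$ exists and
\[\lambda(w\sd b_s)=\lambda(w)-\lambda(b_s)+2\lambda(b_s\setminus w)<\rho/8+\rho/8,\]
so decoding returns $s$. Let $\Gamma(\vec x,\vec y)$ be the result, if any, of running the learner on $(n_e,\vec x,\vec y)$ and decoding its output.

Let $r=\lceil4m_e\rho\rceil$, and let $X$ be the clopen set of tuples with at most $r$ entries in $R_e$. By Markov's inequality, $\lambda(X)\geq3/4$. Put
\[T_j=\bigl\{s:\lambda\{\vec x\in X:\Gamma(\vec x,b_s(\vec x))=s\}>1/4\bigr\}.\]
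These sets are uniformly $Z$-c.e. If $J^A(j)=s$, the measure in question is at least $1/2$, so $s\in T_j$. For fixed $\vec x\in X$, the vector $b_s(\vec x)$ takes at most $2^r$ values, so at most $2^r$ numbers $s$ satisfy $\Gamma(\vec x,b_s(\vec x))=s$. Integrating gives $|T_j|\leq4\cdot2^r$, and $r\leq1+64m_e/n_e$.
\end{proof}

\begin{cor}\label{ratelower}
If $\sG^A$ has a $Z$-learner under $\lambda$ with sample size $O(n)$, then $A\leq_TZ$. If it has one with sample size $O(nq(n))$ for every order $q$, then $A\SJT Z$.
\end{cor}

\begin{proof}
In the first case, $l\mapsto A\upharpoonright l$ has a $Z$-trace of bounded size. The strings all of whose initial segments lie in the corresponding trace sets form a $Z$-c.e.\ tree of bounded width, with $A$ as a path. Every path through such a tree is $Z$-computable (see \cite{Kummer}).

In the second case, fix $\Phi^A_a$ and an order $p$. The function $\nu(j)=n_{\langle0,\langle a,j\rangle\rangle}$ is computable and increasing, so there is an order $q$ with $q(\nu(j))=o(\log p(j))$. Proposition \ref{trace} traces $\Phi_a^A$ with sets of size $2^{O(q(\nu(j)))}$. This is at most $p(j)$ for all but finitely many $j$, and the remaining trace sets can be replaced by singletons.
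\end{proof}

\begin{proof}[Proofs of Theorems \ref{main}, \ref{rates}(1)--(2), and \ref{low}]
First take $A=\emptyset'$, with $\sC^*$ as in Example \ref{Cstar}. The learners asserted in Theorems \ref{main} and \ref{rates}(1)--(2) come from Proposition \ref{approx} and Theorem \ref{upper}, using Theorem \ref{random}(2). Conversely, if $\sC^*$ has a $Z$-learner under $\lambda$, both alternatives in Theorem \ref{lower} give $\emptyset'\LR Z$. So $Z$ is almost everywhere dominating. Corollary \ref{ratelower} gives the converses for smaller samples.

For Theorem \ref{low}, take $Z=\emptyset$. Sufficiency follows from Theorems \ref{upper} and \ref{random}(3). For necessity, apply Theorem \ref{lower} and Corollary \ref{ratelower} to $\sG^A$, noting that the second alternative in Theorem \ref{lower} is now impossible.
\end{proof}

It remains to treat proper learners, which are the kind named in Calvert's definition.

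\begin{proof}[Proof of Theorem \ref{rates}(3)]
Suppose $\emptyset'\leq_TZ$. Given $m$ examples, apply Proposition \ref{approx} with $\gamma=1/(8m)$. Search for a $g_i$ consistent with the sample, and output an index for $c_i$. If an example is first seen to lie in $E$, output an index for $c_0$. This halts on every correctly labeled sample. With probability at least $7/8$ no example lies in $E$, and then the output is consistent. By Theorem \ref{vc}(3), sample size $O(n\log n)$ suffices.

For the converse, let $s_e$ be the stage at which the enumeration of $\emptyset'\upharpoonright e$ settles, and put $a_e=R_e\setminus[0^e10^{s_e}1]$. The sets $a_e$, together with $\emptyset$, form a $\emptyset'$-enumerable class of VC dimension $1$. It is effective by the argument of Example \ref{Cstar}. Suppose it has a proper $Z$-learner, and define $n_e$ and $m_e$ as before. The only concept within $1/n_e$ of $a_e$ is $a_e$ itself. From any $\Pi^0_1$ index for $a_e$, we recover $s_e$ by searching for $s$ such that $[0^e10^s1]$ misses the class.

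Run the learner on $(n_e,\vec x,R_e(\vec x))$, and apply this search to its output. Let $\psi(e)$ be the value obtained with probability greater than $1/2$, if there is one. Then $\psi$ is partial $Z$-computable. If $s_e>m_e$, then $R_e(\vec x)=a_e(\vec x)$ with probability at least $7/8$. So the value $s_e$ is obtained with probability at least $5/8$, and $\psi(e)=s_e$.

The set $S=\{e:s_e>m_e\}$ is $Z$-c.e. If $S$ is finite, then $m_e$ bounds $s_e$ for almost all $e$. If $S$ is infinite, then $Z$ can find arbitrarily large $e\in S$ and compute $s_e=\psi(e)$. In either case $\emptyset'\leq_TZ$.
\end{proof}

\end{document}
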